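# Near-Tight Shrinkage Bounds for Disposable Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a disposable linear bandit, each arm can be played only once. Korkut and Li (2021) proved a regret bound of $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$, where the shrinkage factor $\bar\gamma\le1$ is small when the optimal arms have very different rewards. We determine the minimax regret over instances with $\bar\gamma\le\gamma$ to within a factor $O(\sqrt{\log d})$. The result assumes non-negative means, unit norm and noise bounds, any finite number of arms, $d\ge2$, and $\gamma T\ge C\max\{d^2,\sqrt T\}$. In fixed dimension there is a sharp threshold at $\gamma=\pi^2/(3\log T)$. The rate $\sqrt\gamma\,d\sqrt T$ is optimal a constant factor above the threshold, and is too large by a power of $T$ a constant factor below it. For $T\ge16d$, we also give a policy that does not know $\bar\gamma$ and has regret $O(\bar\gamma^{3/2}d\sqrt T\log^2T)$. No policy attains a larger exponent than $3/2$.

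## Introduction

Suppose a service holds a catalogue of items $a\in\mathbb R^d$ and will send $T$ of them, one at a time, to a new customer. An item earns mean reward $\langle a,\theta\rangle$ for an unknown $\theta$, and no item may be sent twice. This is the *disposable linear bandit* of Korkut and Li (2021).

Their main finding is that disposability can lower regret. They measure how slowly the rewards of the best $T$ arms fall off by a *shrinkage factor* $\bar\gamma\in[0,1]$, and show that an optimistic policy has regret $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$. Their lower bound is stated for the hypercube and summarized as $\Omega(\phi d\sqrt T)$, where $\phi$ is the ratio of the $T$-th best mean to the best. We will see that $\phi$ is exponentially small in $1/\bar\gamma$, so these bounds leave a wide gap.

**This Paper:** We ask how much a small shrinkage factor can help any policy. Let $R^*(d,T,\gamma)$ be the minimax regret over instances with $\bar\gamma\le\gamma$, with norm and noise bounds equal to one. Define

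$$
x=\sqrt{\gamma T}\,e^{-\pi^2/(6\gamma)},\qquad
\Psi_d(x)=\begin{cases}
d, & x\ge d,\\[2pt]
\sqrt{d(1+x)/\log(ed/x)}, & e^{-d}\le x<d,\\[2pt]
x^{1/d}, & x<e^{-d}.
\end{cases}\tag{1}
$$

We make three contributions.

1. For $d\ge2$ and $\gamma T\ge C\max\{d^2,\sqrt T\}$, we prove that $R^*=\Omega(\sqrt{\gamma T}\,\Psi_d(x))$ (Theorem 1).
2. In the same range, we match this bound to within $O(\sqrt{\log d})$, and to within a constant when $x\ge d$ (Theorem 2). This gives the threshold $\pi^2/(3\log T)$ in fixed dimension. It also gives the rate $\gamma\sqrt{dT}$, up to $\sqrt{\log d}$, when $1/d\le\gamma\le1/\log T$.
3. For $T\ge16d$, we give one policy with regret $O(\bar\gamma^{3/2}d\sqrt T\log^2T)$ on every instance (Theorem 3). Thus the exponent $1/2$ in the bound of Korkut and Li can be raised to $3/2$, and by Theorem 1 no further.

These results concern regret only. We do not claim that the policies are computationally efficient.

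**Previous Work:** The closest work is (Korkut and Li 2021). We know of no earlier lower bound in terms of $\bar\gamma$. Single-use arms have also been studied with nonparametric rewards (Gaucher 2020) and through information-directed sampling (Xu et al. 2022).

Without disposability, the minimax rate is $d\sqrt T$ (Dani, Hayes, and Kakade 2008; Rusmevichientong and Tsitsiklis 2010). Wang (2026) removed the logarithms from the upper bound for every fixed compact arm set. Our first algorithm uses phase-dependent confidence levels and charges regret to the first failed phase, as that paper does. It both accepts and rejects arms, as in (Bubeck, Wang, and Viswanathan 2013).

Nearly orthogonal arms are a familiar source of lower bounds (Lattimore, Szepesvári, and Weisz 2020). Oh and Lee (2026) combine an exponentially large spherical packing with a Gaussian mixture. We use a Gaussian mixture too, but need much smaller codes, which we handle by uniform convergence. Our upper bounds use the rank argument of (Alon 2009) and the barycentric spanners of (Awerbuch and Kleinberg 2008).

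## Model: Disposable Bandits with Bounded Shrinkage

The learner knows the horizon $T$ and a multiset $A\subset\mathbb R^d$ of $K\ge T$ arms, where $d\ge2$. It pulls $T$ distinct members of $A$, possibly using randomization. Pulling $a$ reveals $\mu(a)+\eta_a$, where $\mu(a)=\langle a,\theta\rangle$. We use the assumptions of Korkut and Li with the scales set to one:

1. $\|\theta\|\le1$, and $\|a\|\le1$ for all $a\in A$.
2. $\mu(a)\ge0$ for all $a\in A$.
3. The $\eta_a$ are independent, and $\mathbb Ee^{s\eta_a}\le e^{s^2/2}$ for all $s$.

Rank the arms so that their means are $\mu_1\ge\dots\ge\mu_K$, with ties broken once and for all. The first $T$ arms are *optimal*. We assume $\mu_1>0$, since otherwise there is no regret. The *realized regret* is $\sum_{j\le T}\mu_j$ minus the total mean of the pulled arms, and $\mathrm{Reg}$ is its expectation.

**Shrinkage Factor:** Let $n=T-t+1$. For a set of $K-t+1$ arms, divide its $n$-th best mean by the average of its $n$ best means. Korkut and Li let $\gamma_t$ bound this ratio over all such sets, and put $\bar\gamma=\frac1T\sum_t\gamma_t$. We take the least such bound. The $n$-th best arm of the set has some rank $k\le T$ in $A$, and the ratio is largest when the arms above it have consecutive ranks. Hence

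$$
\Gamma:=T\bar\gamma=\sum_{n=1}^Tg_n,\qquad g_n=\max_{n\le k\le T}\frac{n\mu_k}{\mu_{k-n+1}+\dots+\mu_k}.
$$

We read $0/0$ as $0$; this case never occurs in our hard instances. Since $g_1=1$, we have $\Gamma\ge1$. Our object of study is

$$
R^*(d,T,\gamma)=\sup_A\ \inf_\pi\ \sup_{\theta,\ \text{noise}:\ \bar\gamma\le\gamma}\mathrm{Reg}(\pi),\qquad 0<\gamma\le1.
$$

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants. Logarithms are natural, and $\kappa=\pi^2/6$.

The first lemma shows that shrinkage forces geometric decay, and identifies the exact rate.

**Lemma 1.**

*(a) For $1\le i\le j\le T$, we have $\mu_j\le e^6\mu_i\exp\big(-\kappa(j-i+1)/(\Gamma+1)\big)$.*

*(b) If $0<\lambda\le1$ and $0<\mu_{j+1}\le e^{-\lambda}\mu_j$ for all $j<T$, then $\Gamma\le\kappa(1/\lambda+1)$.*

*Proof.* Let $f(u)=u/(e^u-1)$, with $f(0)=1$. This function is decreasing, $\int_0^\infty f=\kappa$, and $\int_0^\infty uf(u)\,du=2\zeta(3)<\frac32\kappa$.

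(a) We may assume $\mu_j>0$. Put $N=j-i+1$, $b_k=\mu_{i+k-1}$ for $k\le N$, and $\ell=\log(b_1/b_N)+\frac32$.

Fix $1\le n<N$ and let $\lambda=\ell/(N-n)$. For $k\le n$ we have $b_ke^{\lambda k}\le b_1e^{\lambda n}\le b_Ne^{\lambda N}$. So $b_ke^{\lambda k}$ attains its maximum at some $k\ge n$. For this $k$, we have $b_{k-s}\le b_ke^{\lambda s}$ whenever $0\le s<n$. Therefore
$$g_n\ge \frac{n}{\sum_{s=0}^{n-1}e^{\lambda s}}\ge f(n\lambda).$$
Sum over $n$, substitute $u=s\ell/(N-s)$, and apply Jensen's inequality to the density $f/\kappa$:

$$
\Gamma+1\ge\int_0^Nf\Big(\frac{s\ell}{N-s}\Big)ds=N\int_0^\infty\frac{\ell f(u)}{(\ell+u)^2}\,du\ge\frac{\kappa N\ell}{(\ell+3/2)^2}\ge\frac{\kappa N}{\ell+9/2}.
$$

The last step uses $\ell\ge3/2$. Rearranging gives (a).

(b) Here $g_n\le n(e^\lambda-1)/(e^{n\lambda}-1)\le(1+\lambda)f(n\lambda)$, and $\sum_{n\ge1}f(n\lambda)\le\kappa/\lambda$. ∎

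**Lemma 2.** *Let $u,\varepsilon\ge0$, and let $S$ be a set of optimal arms with means at most $u+\varepsilon$. Then $\sum_{b\in S}(\mu(b)-u)\lesssim\Gamma\varepsilon$.*

*Proof.* By Lemma 1(a), the $j$-th best arm of $S$ has mean at most $q_j(u+\varepsilon)$, where $q_j=\min\{1,e^{6-j/(2\Gamma)}\}$. Its term is therefore at most $q_j\varepsilon$, and $\sum_jq_j\lesssim\Gamma$. ∎

**Notation:** Theorems 1 and 2 assume, for a sufficiently large universal constant $C_*$, that

$$\gamma T\ge C_*\max\{d^2,\sqrt T\}.\tag{2}$$

Their proofs use the following quantities.

- Let $m=\lfloor\gamma T/\kappa\rfloor-1$ and $\tau=e^{-T/m}$. Then $m\le T$, $(\gamma T+1)/\kappa\le m+3$, and $3T/m^2\le1$. If $\bar\gamma\le\gamma$, Lemma 1(a) therefore gives
$$\mu_j\le e^7\mu_i\,e^{-(j-i+1)/m}\qquad(i\le j\le T).\tag{3}$$
- The number $\sqrt m\,\tau$ is within a constant factor of the $x$ in (1). Changing $x$ by a constant factor changes $\Psi_d(x)$ by at most a constant factor. We therefore take $x=\sqrt m\,\tau$ in these proofs, so that $T=m\log(\sqrt m/x)$.
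- Let $y$ be $x$ clipped to $[e^{-d},d]$, and let $\Lambda=\log(ed/y)\in[1,2d]$. For all $x\ge e^{-d}$, we have $\Psi_d(x)\asymp\sqrt{d(1+y)/\Lambda}$.

Throughout, $B(j)$ denotes the $j$-th largest mean in $B\subseteq A$, with $B(j)=0$ for $j>|B|$.

## Lower Regret Bound

**Theorem 1.** *Under (2), $R^*(d,T,\gamma)\gtrsim\sqrt{\gamma T}\,\Psi_d(x)$. The bound holds with standard Gaussian noise.*

The difficulty is that, for every candidate $\theta$, the optimal means must decay at the rate of Lemma 1. We use a *ladder* of arms with known rewards, followed by one of many *bundles*. The learner must find the bundle that continues the ladder.

**Ladders and Bundles:** Let $L$ be an integer with $1\le L\le T/m$, and put $r=Lm$. Suppose that $u_0,\dots,u_M$ and $\theta_1,\dots,\theta_M$ lie in the unit ball and satisfy

$$
\langle u_0,\theta_i\rangle=\alpha,\qquad\langle u_i,\theta_i\rangle=\beta,\qquad0\le\langle u_k,\theta_i\rangle\le\delta\beta\quad(k\ne0,i),
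$$

where $0\le\delta\le e^{-L}$. Let $\Delta>0$ satisfy

$$\Delta\le\beta,\qquad2\Delta\le\alpha\tau e^L.\tag{4}$$

The arm set consists of:

- the ladder, with arms $(2\Delta/\alpha)e^{j/m}u_0$ for $0\le j<T-r$;
- bundles $k=1,\dots,M$, with arms $(\Delta/\beta)e^{-j/m}u_k$ for $0\le j<r$.

By (4), all arms lie in the unit ball. Under $\theta_i$, the optimal arms are the ladder and bundle $i$. Consecutive optimal means differ by a factor of at least $e^{1/m}$. So Lemma 1(b) gives $\Gamma\le\kappa(m+1)\le\gamma T$, as required.

Every policy makes at least $r$ bundle pulls. Let $N_i$ count those among the *first* $r$ that fall in bundle $i$. Thus $\sum_iN_i=r$.

**Lemma 3.** *Under $\theta_i$, the realized regret is at least $\Delta\sum_{j=N_i}^{r-1}(e^{-j/m}-\delta)$.*

*Proof.* Each missed optimal arm $b$ is replaced by an arm of mean at most $\delta\Delta$, and so costs at least $\mu(b)-\delta\Delta$. Each bundle pull after the $r$-th forces one ladder arm to be missed. That costs at least $\Delta$, which is at least the term of any bundle arm. We may therefore count as missed every arm of bundle $i$ that is not among the first $r$ bundle pulls. ∎

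**Orthogonal Bundles:** Take $M=d$, $u_i=\theta_i=e_i$ and $u_0=\mathbf 1/\sqrt d$. Then $\alpha=d^{-1/2}$, $\beta=1$ and $\delta=0$. Set

$$
L=\Big\lfloor\log\frac{ed}{\min\{x,d\}}\Big\rfloor,\qquad\Delta=\frac12\sqrt{\frac{\max\{d/L,1\}}m}.
$$

If $x\ge d$ then $L=1\le T/m$. Otherwise $L\le\log(\sqrt m/x)=T/m$. Condition (4) holds because $2\Delta\le\sqrt{d/m}$ and $e^L\ge d/x$.

Let $P_i$ be the law under $\theta_i$ of the history through the $r$-th bundle pull. Let $P_0$ be its law when the ladder is unchanged and all bundle means are zero. Since $\sum_{j\ge0}e^{-2j/m}\le m$, the chain rule gives

$$\mathrm{KL}(P_0\|P_i)\le\tfrac12\Delta^2\min\{\mathbb E_0N_i,\ m\}.$$

The average over $i$ is at most $\frac12\Delta^2m\min\{L/d,1\}=\frac18$. By a change of measure and Jensen's inequality,

$$
\frac1d\sum_i\mathbb E_ie^{-N_i/m}\ge\exp\Big(-\frac1d\sum_i\big[\mathrm{KL}(P_0\|P_i)+\mathbb E_0N_i/m\big]\Big)\ge e^{-1/8-L/d}.
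$$

The bound in Lemma 3 is at least $m\Delta(e^{-N_i/m}-e^{-L})$. Also $e^{-L}\le e^{-1/2-L/d}$, since $L\ge1$ and $d\ge2$. Therefore

$$R^*\gtrsim\sqrt{m\max\{d/L,1\}}\;e^{-L/d}.\tag{5}$$

For $x<e^{-d}$, the right side is $\gtrsim\sqrt m\,x^{1/d}$. For $x\ge e^{-d}$, it is $\gtrsim\sqrt{md/\Lambda}$. This proves Theorem 1 when $x\le1$, and for all $x$ when $d$ is bounded by a constant.

**Coded Bundles:** When $x>1$, there is room for the wrong bundles to have noticeable means. We use this room to hide many more bundles.

**Lemma 4.** *There are constants $0<c_1<1$ and $d_0$ with the following property. Let $d\ge d_0$ and $d^8\le M\le e^{2c_1d}$, and put $\epsilon=5\sqrt{\log M/(d-1)}$. Then $\epsilon\le1/6$, and there are $v_1,\dots,v_M\in\mathbb R^{d-1}$ such that:*

*(i) $\frac12\le\|v_i\|\le2$, and $|\langle v_i,v_k\rangle|\le\epsilon\|v_k\|^2$ for $i\ne k$.*

*(ii) Let $i$ be uniform. Suppose a procedure observes $Y_s=\langle z_s,v_i\rangle+\eta_s$ for $s=1,\dots,r$, with independent standard Gaussian noise and adaptively chosen $\|z_s\|\le\rho$. Suppose $r\rho^2\le(d-1)(\log M)/25$. If the procedure outputs a list of at most $\sqrt M$ indices, then the list contains $i$ with probability at most $1/2$.*

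*Proof.* Draw the $v_i$ independently from $\nu=\mathcal N(0,I/(d-1))$, and let $\nu_M$ be their empirical measure. The norm bounds fail with probability at most $2Me^{-cd}$, for a universal $c>0$. The probability that they hold but an inner product bound fails is at most $2M^2e^{-\epsilon^2(d-1)/8}\le2/M$.

For a class of sets with VC dimension $D$, we have $\mathbb E\sup_S|\nu_M(S)-\nu(S)|\lesssim\sqrt{D/M}$ (Vershynin 2018, Theorem 8.3.23). The sets $\{Q>0\}$, with $Q$ a polynomial of degree at most two, have VC dimension $O(d^2)$. Since $M\ge d^8$, Markov's inequality shows that

$$\sup_Q|\nu_M\{Q>0\}-\nu\{Q>0\}|\le M^{-1/4}\tag{6}$$

with probability $1-O(1/d)$. For small $c_1$ and large $d_0$, we thus have $\epsilon\le1/6$ and can fix a sample satisfying (i) and (6).

For (ii), we may assume the procedure is deterministic. We truncate the information density, as in (Verdú and Han 1994). For any $v\in\mathbb R^{d-1}$, let $p_v(Y)$ be the density of the observations when the hidden vector is $v$. Put $\bar p=\int p_v\,d\nu$ and $W(v,Y)=p_v(Y)/\bar p(Y)$. For each fixed $Y$, the function $\log W$ is a polynomial in $v$ of degree at most two.

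First let $v\sim\nu$. Every posterior is Gaussian with covariance at most $I/(d-1)$, so

$$\mathbb E\log W=I(v;Y)\le\frac{r\rho^2}{2(d-1)}\le\frac{\log M}{50}.$$

Also $\mathbb E(\log W)^-\le1$, because $w\log(1/w)\le1$. With $U=M^{1/8}$, Markov's inequality gives $\mathbb P_\nu(W>U)\le1/4$.

Now we transfer this bound to the code. We have

$$\mathbb P_\nu(W\le U)=\int\bar p(Y)\int_0^U\nu\{v:s<W(v,Y)\le U\}\,ds\,dY.$$

The same identity holds for the prior $\nu_M$, with $\bar p$ and $W$ unchanged. The inner set is a difference of two nested sets covered by (6). Hence $\mathbb P_{\nu_M}(W>U)\le\frac14+2UM^{-1/4}$. Finally,

$$\mathbb P_{\nu_M}(i\text{ is listed},\ W\le U)\le\frac1M\int\bar p(Y)\,U\sqrt M\,dY=M^{-3/8}.$$

For large $d_0$, these two bounds sum to at most $1/2$. ∎

*Proof of Theorem 1.* By (5), we may assume that $x>1$ and that $d$ exceeds a large constant. Then $1\le y\le d$, so $\log(ed)\le y\Lambda\le d$. Apply Lemma 4 with $M=\lceil d^8e^{c_1y\Lambda}\rceil$. Note that $\log M\asymp y\Lambda$. Define

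$$
\theta_i=\tfrac13(1,v_i),\qquad u_0=(1,0),\qquad u_k=\tfrac13\big(\epsilon,\ v_k/\|v_k\|^2\big).
$$

These vectors have $\alpha=1/3$, $\beta=(1+\epsilon)/9$ and $\delta=2\epsilon$. For a small constant $c_2>0$, set

$$
L=\Big\lfloor\min\Big\{\Lambda,\ \log\frac1{2\epsilon}\Big\}\Big\rfloor,\qquad\Delta=c_2\sqrt{\frac{dy}{\Lambda m}}.
$$

Then $\delta\le e^{-L}$, and $1\le L\le T/m$ as before. Moreover $e^L\gtrsim\sqrt{d/(y\Lambda)}$, $\tau\ge y/\sqrt m$ and $\Delta\le c_2d/\sqrt m$. So (4) holds when $c_2$ is small.

The ladder rewards do not depend on $i$ and can be simulated. After a known offset is subtracted, each bundle pull is a measurement of $v_i$ with $\rho=2\Delta$. We have $r\rho^2\le4c_2^2dy$, which meets the condition of Lemma 4(ii) when $c_2$ is small.

The list $\{k:N_k>m/4\}$ has at most $4L\le\sqrt M$ members. Hence $N_i\le m/4$ with probability at least $1/2$. On that event, each term of Lemma 3 with $m/4\le j\le m/2$ contributes at least $(e^{-1/2}-e^{-1})\Delta$, and no term is negative. Thus
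$$R^*\gtrsim m\Delta\asymp\sqrt m\,\Psi_d(x).\qquad∎$$

## Our Algorithms: Elimination and Peeling

We need two tools. The first selects informative arms without repetition, by the classical exchange argument (Fedorov 1972).

**Lemma 5.** *Let $|B|\ge n\ge2d$. There is an $n$-element subset $S\subseteq B$, called a* design*, with the following property. Pull $S$, and let $\hat\mu$ be the least-squares estimate based on these pulls alone. For each $b\in B\setminus S$, the error $\hat\mu(b)-\mu(b)$ is sub-Gaussian with variance proxy $2d/n$. The largest absolute error $\xi$ on $B\setminus S$ satisfies*

$$\mathbb E\xi^2\le2d^2/n,\qquad\mathbb P(\xi>z)\le\sqrt2\,e^{-nz^2/(8d^2)}.$$

*Proof.* Work in the span of $B$, and choose $S$ to maximize the determinant of $V=\sum_{a\in S}aa^\top$. Write $l_a=a^\top V^{-1}a$. Exchanging $a\in S$ for $b\notin S$ multiplies the determinant by $(1+l_b)(1-l_a)+(a^\top V^{-1}b)^2$. Hence $(1+l_b)(1-l_a)\le1$. Summing over $a\in S$ gives $(1+l_b)(n-d)\le n$, so $l_b\le2d/n$.

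The error at $b$ is the inner product of the noise vector $\eta$ with a vector of squared norm $l_b$. All these vectors lie in one subspace of dimension at most $d$. If $\Pi$ projects onto it, then $\xi^2\le(2d/n)\|\Pi\eta\|^2$, and $\mathbb E\|\Pi\eta\|^2\le d$. For an independent standard Gaussian vector $g$,

$$\mathbb Ee^{\|\Pi\eta\|^2/4}=\mathbb Ee^{\langle\Pi g,\eta\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{d/2}.$$

Jensen's inequality gives $\mathbb Ee^{\|\Pi\eta\|^2/(4d)}\le\sqrt2$, and the tail bound follows. ∎

**Isolable Arms:** When rewards decay quickly, a valuable arm must stand far above most other arms. The second tool shows that few arms can do so, however large the catalogue is.

Let $J\ge0$ and $1\le k\le d$ be integers, and put $\epsilon_k=\sqrt{k/(4ed)}$. Define $H(B,J,k)$ to be the set of $a\in B$ for which some $\vartheta_a\in\mathbb R^d$ satisfies

$$\langle a,\vartheta_a\rangle=1,\qquad\#\{b\in B:|\langle b,\vartheta_a\rangle|>\epsilon_k\}\le J.$$

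This set is determined by the arm vectors, so the learner knows it.

**Lemma 6.** *We have $|H(B,J,k)|\le4J(2ed)^k$. Every other arm of $B$ has mean at most $4\sqrt{d/k}\,B(J+1)$.*

*Proof.* Write $H=H(B,J,k)$. If $a\notin H$ and $\mu(a)>0$, then $\theta/\mu(a)$ cannot serve as $\vartheta_a$. So $B(J+1)>\epsilon_k\mu(a)$, which proves the second claim.

For the first claim, assume $J\ge1$, since otherwise $H$ is empty. Join distinct $a,b\in H$ if $|\langle b,\vartheta_a\rangle|>\epsilon_k$ or $|\langle a,\vartheta_b\rangle|>\epsilon_k$. The average degree is at most $2J-2$. By Turán's theorem, there is an independent set of size $N\ge|H|/(2J)$.

Following (Alon 2009), consider the matrix $X=(\langle b,\vartheta_a\rangle^k)$ indexed by this set. Its rank is at most $D=\binom{d+k-1}k\le(2ed/k)^k$. Therefore

$$N^2=(\operatorname{tr}X)^2\le D\|X\|_F^2\le D(N+N^2\epsilon_k^{2k})\le DN+N^2/2.$$

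Hence $N\le2D$. ∎

**Elimination:** The first algorithm keeps an active set $B$ and the number $h$ of pulls left. Each pull removes an arm from $B$ and lowers $h$ by one.

> **Algorithm 1: Elimination with Priorities**
>
> **Input:** $Z\ge n_*\ge2d$, and priorities $\chi:A\to\{0,1,2\}$.
>
> **Initialization:** $B=A$ and $h=T$. Let $n_\ell=2^\ell d$ and $w_\ell=12d\sqrt{\log(eZ/n_\ell)/n_\ell}$. Let $\ell_*$ be the last index with $n_\ell\le n_*$.
>
> **for** $\ell=1,\dots,\ell_*$ **do**
> 1. If $h\le n_\ell$, pull any $h$ arms of $B$ and stop.
> 2. Pull a design of $n_\ell$ arms of $B$, and compute $\hat\mu$.
> 3. If $\ell=\ell_*$, pull the $h$ arms of $B$ with the largest $\hat\mu+w_\ell\chi$ and stop.
> 4. Let $\hat t$ be the $h$-th largest estimate in $B$. Pull every arm of $B$ with $\hat\mu>\hat t+w_\ell$. Discard every arm with $\hat\mu<\hat t-w_\ell$.

**Peeling:** The second algorithm is used when $\gamma$ is known and $x<d$. A *greedy* pull takes the remaining arm with the largest current estimate. We write $B_i$ for the arms left after Stage $i$.

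> **Algorithm 2: Three-Stage Peeling**
>
> **Initialization:** $h_1=\lfloor m\log(\sqrt m/(ed))\rfloor$, $h_2=\lfloor m\Lambda\rfloor$, $h_3=T-h_1-h_2$, and $p=\lfloor h_3/d\rfloor-m$.
>
> **Stage 1.** Pull a design of $m$ arms of $A$. Then make $h_1-m$ greedy pulls.
>
> **Stage 2.** Let $H=H(B_1,h_2,\lceil y\rceil)$ and $n=\lceil h_2/2\rceil$. Pull a design of $n$ arms of $H$. (If $|H|<n$, pull all of $H$ and fill up arbitrarily.) Use the new estimate on $H$, and set $\hat\mu=0$ outside $H$. Make $h_2-n$ greedy pulls.
>
> **Stage 3.** If $x\ge e^{-d}$ or $p<m$, finish arbitrarily. Otherwise take the spanner $v^1,v^2,\dots$ defined below. Pull the arms carrying the $p$ largest entries of each $v^i$. Then pull the $dm$ remaining arms with the largest $F(a)=\sum_i(v^i_a-x)^+$. Finish arbitrarily.

To define the spanner, consider the vectors $(\langle a,\vartheta\rangle)_{a\in B_2}$ for $\vartheta\in\mathbb R^d$. Let $\mathcal F$ consist of those whose entries lie in $[0,\sqrt m]$ and whose $j$-th largest entry is at most $e^{-j/m}+x$ for every $j\ge m$. This set is compact and spans a space of dimension at most $d$. Any such set contains at most $d$ vectors $v^i$ such that every member is a linear combination of them with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008).

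The schedule is feasible. By (2), $h_1\ge m$. Also $h_3\ge m\log(y/x)\ge0$, and Stage 3 prescribes at most $d(p+m)\le h_3$ pulls.

## Our Guarantees

**Theorem 2.** *Under (2),*
$$R^*(d,T,\gamma)\lesssim\sqrt{\gamma T}\,\min\big\{d,\ \sqrt{\log d}\;\Psi_d(x)\big\}.$$

**Theorem 3.** *There is a universal $c_0>0$ such that, for $T\ge16d$, a policy depending only on $A$ and $T$ satisfies*

$$
\mathrm{Reg}\lesssim\begin{cases}
d\sqrt{T\log T}&\text{on every instance},\\
\bar\gamma\sqrt{dT\log T}&\text{if }\bar\gamma\le c_0/\log T,\\
1/T&\text{if }\bar\gamma\le c_0/(d\log T).
\end{cases}
$$

*In particular, $\mathrm{Reg}\lesssim\bar\gamma^{3/2}d\sqrt T\log^2T$ on every instance.*

Both proofs begin with the following lemma.

**Lemma 7.** *If $\Gamma\le8n_*$, Algorithm 1 has $\mathrm{Reg}\lesssim d\sqrt{n_*\log(eZ/n_*)}$ for any priorities.*

*Proof.* Let $\xi_\ell$ be the largest error on $B$ after Step 2 of phase $\ell$. Say that the phase *fails* if $3\xi_\ell>w_\ell$. Given the past, Lemma 5 and Cauchy–Schwarz give

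$$\mathbb P(\text{phase }\ell\text{ fails})\le(n_\ell/Z)^2,\qquad\mathbb E[\xi_\ell\mathbf 1\{\text{phase }\ell\text{ fails}\}]\lesssim d\sqrt{n_\ell}/Z.\tag{7}$$

Let $\Phi$ be the total mean of the arms pulled so far, plus the sum of the $h$ largest means in $B$. The realized regret is the total decrease of $\Phi$. One pull lowers $\Phi$ by at most the range of the means in $B$.

Consider Step 4 of a successful phase, and let $t=B(h)$. Then $|\hat t-t|\le w_\ell/3$. Arms pulled in this step have mean above $t+w_\ell/3$, and discarded arms have mean below $t$. So $\Phi$ does not change, and the surviving means have range at most $3w_\ell$. It also follows inductively that, until the first failure, the best $h$ arms of $B$ are optimal arms.

Consequently, Steps 1 and 2 cost $O(\sum_\ell n_\ell w_\ell)$ in total, up to and including the first failed phase. For $\ell=1$, we use that the range is at most $1\le w_1$.

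Now let $\ell$ be the first phase that fails or reaches the stop in Step 3, if there is one. Consider $B$ just after its Step 2. Every arm $a$ pulled later and every $b\in B$ never pulled satisfy $\hat\mu(b)\le\hat\mu(a)+2w_\ell$. Thus $\mu(b)\le u+2w_\ell+2\xi_\ell$, where $u$ is the least mean pulled later. Apply Lemma 2 to the missed arms among the best $h$ of $B$. The remaining decrease of $\Phi$ is then $O(\Gamma(w_\ell+\xi_\ell))$.

On failure, $w_\ell<3\xi_\ell$. Using (7), we obtain

$$\mathrm{Reg}\lesssim\sum_\ell n_\ell w_\ell+\Gamma w_{\ell_*}+\Gamma\sum_\ell\frac{d\sqrt{n_\ell}}Z.$$

The $n_\ell$ double and $n_{\ell_*}>n_*/2$, so each term has the claimed order. ∎

*Proof of Theorem 2.* Lemma 7 with $n_*=Z=m$ gives $R^*\lesssim d\sqrt m$. It remains to analyze Algorithm 2 for $x<d$.

Let $\|v\|_B$ be the average of the $m$ largest values of $|v|$ on $B$, padded with zeros if necessary. Call $s(B)=\|\mu\|_B$ the *height* of $B$. Removing arms cannot increase it. For $j\ge m$,

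$$B(j)\le e^8\big(s(B)e^{-j/m}+\tau\big).\tag{8}$$

Indeed, if the $j$-th best arm of $B$ is optimal, then (3) and $B(m)\le s(B)$ give the first term alone. Otherwise $B(j)\le\mu_T\le e^7\tau$.

Since means are non-negative, the realized regret is at most the total mean of the unpulled optimal arms. Summing the geometric bound for these arms gives

$$\mathrm{Reg}\lesssim m\,\mathbb Es(B_3).\tag{9}$$

*Greedy pulls.* We claim that $h$ greedy pulls from $B$ leave a set $B'$ with

$$s(B')\lesssim s(B)e^{-h/m}+\tau+\|\hat\mu-\mu\|_B.\tag{10}$$

This is immediate for $h<2m$. Otherwise put $t=B(h-m+1)$ and $\varepsilon=\|\hat\mu-\mu\|_B$. At least $m$ pulled arms have mean at most $t$, and fewer than $m$ arms have error above $\varepsilon$. So some pulled arm has estimate at most $t+\varepsilon$, and hence so does every arm of $B'$. Thus $s(B')\le t+2\varepsilon$, and (8) gives (10).

*Stage 1.* Lemma 5 and (10) give
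$$\mathbb Es(B_1)\lesssim e^{-h_1/m}+\tau+d/\sqrt m\lesssim d/\sqrt m.$$

*Stage 2.* Put $k=\lceil y\rceil$. By (8), $\mathbb EB_1(h_2+1)\lesssim de^{-\Lambda}/\sqrt m+\tau\lesssim y/\sqrt m$. By Lemma 6, the expected largest error outside $H$ is therefore $\lesssim y\sqrt{d/(km)}\le\sqrt{dy/m}$.

Condition on Stage 1, and let $H_0$ be the part of $H$ left after the design. The errors on $H_0$ have variance proxy $\sigma^2=2d/n\asymp d/(m\Lambda)$. For every $z\ge0$,

$$\mathbb E\|\hat\mu-\mu\|_{H_0}\le z+\frac1m\sum_{a\in H_0}\mathbb E\big(|\hat\mu(a)-\mu(a)|-z\big)^+\le z+\frac{3\sigma|H|}me^{-z^2/(2\sigma^2)}.$$

Lemma 6 gives $|H|/m\le8d(2ed)^k$. A suitable $z$ makes the right side $O(\sigma\sqrt{k\log(ed)})$.

The first two terms of (10) have expectation $\lesssim de^{-\Lambda/2}/\sqrt m+\tau\lesssim\sqrt{dy/m}$. Moreover $y\Lambda\le k\log(ed)$, because $u\log(ed/u)$ increases on $(0,d]$. Combining these estimates,

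$$\mathbb Es(B_2)\lesssim\sqrt{\frac{d(1+y)\log(ed)}{m\Lambda}}.\tag{11}$$

Together with (9), this proves the theorem for $x\ge e^{-d}$.

*Stage 3.* Let $x<e^{-d}=y$, and put $S=e^8(s(B_2)+m^{-1/2})$. Since $\Lambda\ge d$, (11) gives $\mathbb ES\lesssim\sqrt{\log(ed)/m}$. By (9), it suffices to show that $s(B_3)\lesssim Sx^{1/d}$.

From $h_3\ge m\log(y/x)$ we get $e^{-p/m}\le e^3x^{1/d}$. If $p<m$, then $x^{1/d}\ge e^{-4}$, and the claim follows from $s(B_3)\le S$.

Suppose $p\ge m$. By (8), the restriction of $\mu/S$ to $B_2$ belongs to $\mathcal F$. Hence, on $B_2$,
$$\mu(a)\le S\sum_iv^i_a\le S\big(F(a)+dx\big).$$
After the first group of pulls, the sum of $F$ over the remaining arms is at most $d\sum_{j>p}e^{-j/m}\le dm\,e^{-p/m}$. After the next $dm$ pulls, every remaining arm therefore has $F(a)\le e^{-p/m}$. Finally, $dx\le de^{1-d}x^{1/d}\le x^{1/d}$. So every remaining mean is $O(Sx^{1/d})$. ∎

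*Proof of Theorem 3.* Let $J=\lfloor T/(88d)\rfloor$, $H=H(A,T,1)$ and $H'=H(A,J,1)\subseteq H$. By Lemma 6, $|H|\le22dT$ and $|H'|\le T/4$. Run Algorithm 1 with

$$n_*=T/8,\qquad Z=T^2,\qquad\chi=\mathbf 1_H+\mathbf 1_{H'}.$$

Lemma 7 gives the first bound. By (7), some phase fails with probability at most $T^{-2}$, and this event contributes at most $1/T$ to the regret. Below we consider runs with no failure.

Suppose $\bar\gamma\le c_0/\log T$. Call an arm *negligible* if its mean is at most $T^{-2}$. For small $c_0$, Lemma 1(a) gives $\mu_{\lceil T/4\rceil}\le e^{6-1/(8\bar\gamma)}\le T^{-3}$. So fewer than $T/4$ arms are non-negligible, and by Lemma 6 they all lie in $H$.

Arms pulled in Step 4 have mean above $w_\ell/3>T^{-2}$, so there are fewer than $T/4$ of them. The designs use fewer than $T/4$ pulls. Hence $h>T/2$ until Step 3 of the last phase, which is therefore reached. Each discarded arm lies below $h$ other arms and is thus negligible. Among the final $h$ pulls there is a negligible arm $a\notin H'$.

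Let $b$ be a non-negligible arm that is never pulled. It is active in the last phase, so

$$\hat\mu(b)+w_{\ell_*}\chi(b)\le\hat\mu(a)+w_{\ell_*}\chi(a).$$

Since $\mu(b)>\mu(a)$ and both errors are at most $w_{\ell_*}/3$, we get $1\le\chi(b)\le\chi(a)\le1$. Thus $a,b\in H\setminus H'$. It follows that $\mu(b)\le T^{-2}+2\xi_H$, where $\xi_H$ is the largest last-phase error on $H\cap B$. Set $\xi_H=0$ if this set is empty or the last estimate is never computed.

By Lemma 5 and the sub-Gaussian maximal inequality, $\mathbb E\xi_H\lesssim\sqrt{d\log T/T}$. By Lemma 2 with $u=T^{-2}$, the missed optimal arms have total mean at most $1/T+O(\Gamma\xi_H)$. Since $\bar\gamma\ge1/T$, the second bound follows.

If $\bar\gamma\le c_0/(d\log T)$, then $\mu_{J+1}\le e^{6-1/(176d\bar\gamma)}\le T^{-3}$. By Lemma 6, every arm outside $H'$ is negligible. So no arm $b$ as above exists, and $\mathrm{Reg}\le2/T$.

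For the final statement, use the three bounds on the ranges $\bar\gamma>c_0/\log T$, $c_0/(d\log T)<\bar\gamma\le c_0/\log T$, and $1/T\le\bar\gamma\le c_0/(d\log T)$, respectively. ∎

We can now say how far the bound of Korkut and Li can be improved.

**Corollary 1.**

*(i) Fix $d\ge2$ and $b>0$. Let $\gamma=b/\log T$ and $T\to\infty$. If $b>\pi^2/3$, then $R^*\asymp\sqrt\gamma\,d\sqrt T$. If $b<\pi^2/3$, then*

$$R^*=T^{\frac12-\frac1d\left(\frac{\pi^2}{6b}-\frac12\right)+o(1)}.$$

*In particular, $R^*\to0$ when $b<\pi^2/(3(d+1))$.*

*(ii) If (2) holds and $1/d\le\gamma\le1/\log T$, then $\gamma\sqrt{dT}\lesssim R^*\lesssim\gamma\sqrt{dT\log d}$.*

*(iii) For $q>3/2$, no policy has regret at most $\bar\gamma^{q}d\sqrt T\,\mathrm{polylog}(dT)$ on all instances with $T\ge16d$.*

*Proof.* (i) Condition (2) holds for large $T$, and $x=T^{1/2-\kappa/b+o(1)}$. Apply Theorems 1 and 2.

(ii) For the $x$ of (1), we have $1/\gamma\le\log(1/x)\le\kappa/\gamma$. Also $\log(ed)\le\log T\le1/\gamma$. If $x\ge e^{-d}$, this gives $\Psi_d(x)\asymp\sqrt{\gamma d}$. Otherwise $1\le\gamma d\le\kappa$, and $\Psi_d(x)\asymp1\asymp\sqrt{\gamma d}$.

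(iii) Take $\gamma=1/d$ and $T=\lceil C_*^2\rceil d^3$, and let $d\to\infty$. By (ii), $R^*\gtrsim\gamma^{3/2}d\sqrt T$. The proposed guarantee would force $d^{\,q-3/2}\le\mathrm{polylog}(d)$, which is false. ∎

## Conclusion

A small shrinkage factor forces the optimal rewards to decay geometrically, and in $d$ dimensions this limits how many arms can matter. Under (2), these two facts lead to the minimax regret up to $O(\sqrt{\log d})$, with no gap in $T$ or $\gamma$. They also show that $3/2$ is the best exponent of $\bar\gamma$ in a bound of the form $\tilde O(\bar\gamma^qd\sqrt T)$. We leave open the factor $\sqrt{\log d}$ for $x<d$, and whether a polynomial-time policy attains these rates.

## References

Alon, N. 2009. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* 18: 3–15.

Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1): 97–114.

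Bubeck, S.; Wang, T.; and Viswanathan, N. 2013. Multiple identifications in multi-armed bandits. In *ICML*.

Dani, V.; Hayes, T. P.; and Kakade, S. M. 2008. Stochastic linear optimization under bandit feedback. In *COLT*.

Fedorov, V. V. 1972. *Theory of Optimal Experiments*. Academic Press.

Gaucher, S. 2020. Finite continuum-armed bandits. arXiv:2010.12236.

Korkut, M.; and Li, A. 2021. Disposable linear bandits for online recommendations. In *AAAI*. doi:10.1609/aaai.v35i5.16540.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Oh, M.; and Lee, H. 2026. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Rusmevichientong, P.; and Tsitsiklis, J. N. 2010. Linearly parameterized bandits. *Mathematics of Operations Research* 35(2): 395–411.

Verdú, S.; and Han, T. S. 1994. A general formula for channel capacity. *IEEE Transactions on Information Theory* 40(4): 1147–1157.

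Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, K. 2026. Arm elimination is optimal for linear bandits. arXiv:2612.23457.

Xu, Z.; Shim, E.; Tewari, A.; and Zimmerman, P. 2022. Adaptive sampling for discovery. In *NeurIPS*.
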